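\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[The sequence of GUE determinants]{The sequence of GUE determinants:\\ exact law and upper envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
Let $X_n$ be the $n\times n$ corner of an infinite GUE matrix. We represent the law of the whole sequence $(\log|\det X_n|)_n$ by independent exponential variables, one for each integer interval of odd length. From this we obtain the running maximum up to a tight error and an integral test for the almost sure upper envelope. Both consequences extend to Hermitian Wigner matrices with uniformly bounded moments of every order that match the GUE to order four off the diagonal and to order two on it. We also prove their analogues for the real and complex Ginibre ensembles.}
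\end{quote}

\section{Introduction}

Much is known about the determinant of a single large random matrix. For independent Gaussian entries its squared modulus is a product of independent gamma variables, which gives a central limit theorem for the logarithm, see \cite{Goo}. General independent entries are treated in \cite{NV} and \cite{LSSX}. For a matrix $X_n$ from the Gaussian unitary ensemble (GUE) one has, in distribution,
\[
\frac{\log|\det X_n|-\frac12\log n!+\frac14\log n}{\sqrt{\frac12\log n}}\to N(0,1).
\]
Tao and Vu \cite{TV} proved this for Wigner matrices matching four moments with the GUE, and Bourgade and Mody \cite{BM} removed the matching. Starting from the Mellin transform computed in \cite{MN}, D\"oring and Eichelsbacher \cite{DE} bounded all cumulants of $\log|\det X_n|$ and described its deviations of size $o(\log n)$. Refinements are given in \cite{DHR} and \cite{EK}. Edelman and La Croix \cite{EL} showed that $|\det X_n|$ is distributed as a product of independent chi variables.

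These results concern one $n$ at a time. Our question comes from an intermediate formula in the proof of \cite[Lemma 2.1]{DE}. For odd $n$ and $r\ge2$, it says that the $r$th cumulant of $\log|\det X_n|$ is
\begin{equation}\label{cum}
(-1)^r(r-1)!\sum_{d\ \mathrm{odd}}\frac{\min(d,n)}{d^r}.
\end{equation}
Here $(-1)^r(r-1)!/d^r$ is the $r$th cumulant of $-\tau/d$ for a standard exponential variable $\tau$, and $\min(d,n)$ is the number of intervals of $d$ consecutive positive integers that contain $n$. So the log-determinant behaves as if each interval of odd length carried an exponential variable of its own. Is this true for all $n$ simultaneously, when the $X_n$ are the corners of one infinite matrix? And how large does the determinant become along this sequence?

We show that the answer to the first question is yes. With independent standard exponential variables $\tau_{ij}$,
\begin{equation}\label{rep}
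\bigl(\log|\det X_n|-\E\log|\det X_n|\bigr)_{n\ge1}\ \overset{d}{=}\
\Biggl(\ \sum_{\substack{1\le i\le n<j\\ j-i\ \mathrm{odd}}}\frac{1-\tau_{ij}}{j-i}\Biggr)_{n\ge1}.
\end{equation}
The log-determinants thus form an exactly solvable log-correlated field in the dimension $n$. This lets us answer the second question. We prove that
\begin{equation}\label{max}
\max_{k\le n}\,\log\frac{|\det X_k|}{\sqrt{k!}}=\frac34\log n-\frac34\log\log n+O_P(1),
\end{equation}
and we give an integral test which takes the place of a law of the iterated logarithm. A special case is that, almost surely,
\begin{equation}\label{env}
\limsup_{n\to\infty}\frac{|\det X_n|}{\sqrt{n!}\;n^{3/4}(\log n)^{-1/4}(\log\log n)^{a}}
=\begin{cases}0,&a>1,\\ \infty,&a\le1.\end{cases}
\end{equation}
In particular the largest upward deviations of the log-determinant are of order $\log n$, just outside the range of the moderate deviation principle in \cite{DE}. We extend \eqref{max} and the integral test to Hermitian Wigner matrices with uniformly bounded moments that match the GUE to order four (order two on the diagonal). Section 3 treats the Ginibre ensembles. Real symmetric matrices are not covered: for the GOE no representation of the form \eqref{rep} exists, see Remark \ref{GOE}.

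The algebraic input is classical. It consists of the Gaussian average of a character, due to Di Francesco and Itzykson \cite{DI}, and the relation between characters and principal minors, which goes back to Gelfand and Naimark. Kieburg \cite[Theorem III.3]{Kie} gives this relation for Hermitian matrices and complex exponents. Fields built from independent variables on intervals resemble the cascades of \cite{BaM}. We compare ours with a Gaussian field, to which the estimates of Ding, Roy and Zeitouni \cite{DRZ} apply. The comparison is a Lindeberg argument for partition functions, as in \cite{CH}, arranged so that it loses only a constant factor even far in the tail. For Wigner matrices we use Green function comparison \cite{EYY, TV} with a smoothed maximum, a device used in \cite{LLM}.

To our knowledge \eqref{rep}, \eqref{max} and \eqref{env} are new. Log-correlated Gaussian limits for minors were found by Borodin \cite{Bor} for linear statistics of Wigner matrices, and by Cipolloni, Erd\H{o}s and Kolupaiev \cite{CEK} for log-determinants of non-Hermitian matrices. Such limits do not determine the extremes. Rouault \cite{Rou} studied Gram determinants as columns are added, where the logarithm has independent increments. Almost sure envelopes for the largest eigenvalue of GUE corners are due to Paquette and Zeitouni \cite{PZ}. Finally, \eqref{max} is a counterpart of the Fyodorov--Hiary--Keating asymptotics \cite{FHK}, in which the dimension is fixed and the spectral parameter varies, see \cite{CMN} and \cite{BLZ}.

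\section{The GUE and Hermitian Wigner matrices}

For an infinite matrix $M$ we write $M_n$ for its upper left $n\times n$ corner. Let $X$ be Hermitian with independent entries on and above the diagonal. They are standard real Gaussian on the diagonal and standard complex Gaussian, with $\E|X_{ab}|^2=1$, above it. The eigenvalues of $X_n$ have a density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ie^{-x_i^2/2}$. The letters $c,C$ denote positive constants which may change from line to line, and $Z_n=O_P(1)$ means that $\lim_{L\to\infty}\limsup_nP(|Z_n|>L)=0$.

\begin{lemma}[Joint Mellin transform, GUE]\label{mellin}
Fix $n$ and put $c_i=\lceil(n-i)/2\rceil$. Let $\chi_i$ be chi distributed with $2c_i+1$ degrees of freedom and let $\tau_{ij}$ be standard exponential, all independent. Then $(|\det X_k|)_{k\le n}$ has the same law as $(D_k)_{k\le n}$, where
\[
D_k=\prod_{i\le k}\chi_i\prod_{\substack{i\le k<j\le n\\ j-i\ \mathrm{odd}}}e^{-\tau_{ij}/(j-i)}.
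\]
For $s_1,\dots,s_n\ge0$ and $\lambda_i=s_i+\dots+s_n$ we have
\begin{equation}\label{joint}
\E\prod_{k=1}^n|\det X_k|^{s_k}
=\prod_{i=1}^n2^{\lambda_i/2}\frac{\Gamma(\frac{\lambda_i+1}2+c_i)}{\Gamma(\frac12+c_i)}
\prod_{\substack{i<j\le n\\ j-i\ \mathrm{odd}}}\frac{j-i}{j-i+\lambda_i-\lambda_j}.
\end{equation}
\end{lemma}

\begin{proof}
The right hand side of \eqref{joint} equals $\E\prod_kD_k^{s_k}$. We first prove \eqref{joint} when all $s_k$ are even integers. Let $\pi$ be the irreducible polynomial representation of $GL_n(\C)$ with highest weight $\lambda$. It is generated by the unit vector $v=\bigotimes_k(e_1\wedge\dots\wedge e_k)^{\otimes s_k}$, and $\langle\pi(X_n)v,v\rangle=\prod_k(\det X_k)^{s_k}$. By unitary invariance and Schur's lemma, $\E\pi(X_n)$ is a multiple of the identity. With $l_i=\lambda_i+n-i$ we therefore have
\begin{equation}\label{schur}
\E\prod_k(\det X_k)^{s_k}=\frac{\E\tr\pi(X_n)}{\dim\pi},\qquad
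\dim\pi=\prod_{i<j}\frac{l_i-l_j}{j-i}.
\end{equation}
Let $\mu_r$ be the $r$th moment of $N(0,1)$. Weyl's formula $\tr\pi(X_n)=\det(x_j^{l_i})/\det(x_j^{n-i})$ and Andr\'eief's identity give
\[
\E\tr\pi(X_n)=\frac{\det(\mu_{l_i+n-j})_{i,j}}{\det(\mu_{2n-i-j})_{i,j}}.
\]
Since $\lambda_i$ is even, $\mu_{l_i+n-j}$ vanishes unless $j-i$ is even. In that case write $n-j=\delta+2p$ with $\delta\in\{0,1\}$. Then
\[
\mu_{l_i+n-j}=\mu_{\lambda_i+2c_i}\prod_{r=1}^p(l_i+\delta+2r-1),
\]
and the product is a monic polynomial of degree $p$ in $l_i$. So the determinant splits into two Vandermonde determinants, one for each value of $\delta$:
\[
\det(\mu_{l_i+n-j})_{i,j}=\prod_i\mu_{\lambda_i+2c_i}\prod_{i<j,\ j-i\ \mathrm{even}}(l_i-l_j).
\]
The denominator is the case $\lambda=0$. The factors with $j-i$ even now cancel in \eqref{schur}. As $\mu_{\lambda_i+2c_i}/\mu_{2c_i}=\E\chi_i^{\lambda_i}$, we obtain \eqref{joint}.

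These moments grow too fast for Carleman's criterion, so we pass to matrices of fixed norm. The variable $\rho^2=\tr X_n^2$ is chi-square with $n^2$ degrees of freedom. Since $\sum_i(2c_i+1)\le n^2$, we can add an independent chi-square variable (possibly zero) to $\sum_i\chi_i^2$ and get a variable $\tilde\rho^2$ with the law of $\rho^2$. The vectors $(|\det X_k|/\rho^k)_k$ and $(D_k/\tilde\rho^k)_k$ lie in $[0,1]^n$. They are independent of $\rho$ and $\tilde\rho$, respectively, because the length and the direction of a standard Gaussian vector are independent. Hence they have the same even mixed moments and, being bounded and non-negative, the same law. Restoring the radii proves the first assertion, and with it \eqref{joint} for all $s_k\ge0$.
\end{proof}

\begin{theorem}[Law of the sequence of determinants]\label{law}
The identity in law \eqref{rep} holds, the series converging almost surely and in $L^2$. Moreover,
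\begin{equation}\label{mean}
\E\log|\det X_n|=\tfrac12\log n!-\tfrac14\log n+O(1).
\end{equation}
\end{theorem}

\begin{proof}
In Lemma \ref{mellin} take logarithms, subtract the means, keep finitely many $k$ fixed and let $n\to\infty$. For fixed $i$ the variance of $\log\chi_i$ tends to zero, and $\sum_{i\le k<j}(j-i)^{-2}<\infty$. This proves \eqref{rep}. The digamma function satisfies $\psi(x+\frac12)=\log x+O(x^{-2})$, so
\[
2\,\E\log|\det X_n|=\sum_{i=1}^n\bigl(\log2+\psi(c_i+\tfrac12)\bigr)
=\log(n-1)!+\sum_{r<n,\ r\ \mathrm{odd}}\log\frac{r+1}r+O(1).
\]
The last sum is $\frac12\log n+O(1)$, which gives \eqref{mean}.
\end{proof}

\begin{remark}
For $r\ge2$ and $n_1\le\dots\le n_r$, the joint cumulant of $\log|\det X_{n_1}|,\dots,\log|\det X_{n_r}|$ depends only on $n_1$ and $n_r$. It is given by \eqref{cum} with $\min(d,n)$ replaced by $\min((d-n_r+n_1)_+,n_1)$. In particular, the covariance at $k\le l$ is $\frac12\log\frac{l}{l-k+1}+O(1)$.
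\end{remark}

\begin{remark}[The GOE]\label{GOE}
Any representation by independent variables on intervals gives $(|\det X_1|,|\det X_2|)\overset d=(Z_1Z_0,Z_2Z_0)$ with independent positive $Z_0,Z_1,Z_2$. Put $r_t(s)=\E[|\det X_1|^s|\det X_2|^t]/\E|\det X_1|^s$. Then $r_4(s)$ must be a constant multiple of $r_2(s)r_2(s+2)$. In the Gaussian ensemble of index $\beta$ with standard diagonal entries, $|X_{12}|^2$ is a gamma variable of shape $\theta=\beta/2$. With $\kappa=\theta(\theta+1)$ one finds
\[
r_2(s)=s+1+\kappa,\qquad r_4(s)=3(s+1)(s+3)+6\kappa(s+1)+\kappa(\theta+2)(\theta+3).
\]
The condition becomes $(\theta+2)(\theta+3)=3(\kappa+2)$, which holds only for $\beta=2$.
\end{remark}

We study the extremes in a setting which also covers Section 3. Let $\xi_{ij}$, $1\le i<j$, be independent centred variables whose law depends only on the length $d=j-i$, and let $v_d$ be their variance. Assume that for some $K\ge1$
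\begin{equation}\label{H}
\xi_{ij}\le K,\qquad\E e^{d|\xi_{ij}|/K}\le2,\qquad\sum_{d\le L}d\,v_d=2\log L+O(1)\quad(L\ge1).
\end{equation}
In particular $v_d\le4K^2/d^2$. We call $V_n=\sum_{i\le n<j}\xi_{ij}$ an {\it interval field}. Twice the right hand side of \eqref{rep} is an example. For $m\ge1$ put
\[
N=2^m,\qquad I_m=\{N+1,\dots,2N\},\qquad a_m=2\log N-\tfrac32\log\log N.
\]
Let $d_0=16K$ and take $m$ so large that $N>d_0$. For $n\in I_m$ define
\[
U_n=\sum_{\substack{i\le n<j\\ d_0<j-i\le N}}\xi_{ij},\qquad
G_n=\sum_{\substack{i\le n<j\\ d_0<j-i\le N}}g_{ij},
\]
where the $g_{ij}$ are independent centred Gaussians of variance $v_{j-i}$, independent of the $\xi_{ij}$. For $Y\in\{V,U,G\}$ we write
\[
Y_m^*=\max_{n\in I_m}Y_n-a_m,\qquad Z_\gamma(Y)=\sum_{n\in I_m}e^{\gamma(Y_n-a_m)}.
\]

By \eqref{H}, uniformly in $m$ and $k,l\in I_m$,
\[
\E G_kG_l=\sum_{d_0<d\le N}v_d\,(d-|k-l|)_+=2\log\frac N{\max(|k-l|,1)}+O(1).
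\]
For centred Gaussian fields with such a covariance, \cite[Proposition 1.1, Theorem 1.2 and Lemma 2.2]{DRZ}, applied to $G/\sqrt2$ in dimension one, state the following. The sequence $(G_m^*)_m$ is tight. For $J\subset I_m$, $y\ge2$ and $u\ge0$,
\begin{equation}\label{Gup}
P\Bigl(\max_{n\in J}G_n\ge a_m+y-u\Bigr)\le C\,(|J|/N)^{1/2}\,y\,e^{-y+u},
\end{equation}
and for $2\le y\le\sqrt m$,
\begin{equation}\label{Glow}
P(G_m^*>y)\ge c\,y\,e^{-y}.
\end{equation}
The next lemma carries these estimates over to $U$. Let $\varphi(z)=z/(1+z)$.

\begin{lemma}[Comparison of partition functions]\label{comp}
There is a constant $C_0$ such that for $\gamma\in\{4,8\}$, all $m$ as above and all $t>0$,
\[
\E\varphi\bigl(te^{-C_0}Z_\gamma(G)\bigr)\le\E\varphi\bigl(tZ_\gamma(U)\bigr)\le\E\varphi\bigl(te^{C_0}Z_\gamma(G)\bigr).
\]
In particular, $\E\varphi(tZ_\gamma(U))$ and $\E\varphi(tZ_\gamma(G))$ agree up to a factor $e^{C_0}$.
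\end{lemma}

\begin{proof}
Only finitely many pairs $(i,j)$ are involved. Independently for each of them, let $\zeta_{ij}$ be $\xi_{ij}$ with probability $\theta$ and $g_{ij}$ otherwise. For $b\in\R$ put
\[
z=te^{b\theta}\sum_{n\in I_m}\exp\Bigl(\gamma\sum_{i\le n<j}\zeta_{ij}-\gamma a_m\Bigr),\qquad H(\theta)=\E\varphi(z).
\]
Let $z_{ij}$ be the part of $z$ that comes from $i\le n<j$. As a function of $x=\zeta_{ij}$, the quantity $\varphi(z)$ has the form $f_{ij}(x)=1-(A+Be^{\gamma x})^{-1}$, where $A\ge1$ and $B>0$ depend on the other variables. We have $f_{ij}'(\zeta_{ij})=\gamma z_{ij}\varphi'(z)$ and
\begin{equation}\label{Hprime}
H'(\theta)=b\,\E[z\varphi'(z)]+\sum_{(i,j)}\E\bigl[f_{ij}(\xi_{ij})-f_{ij}(g_{ij})\bigr].
\end{equation}

Fix a pair of length $d$ and drop the indices. With $p=Be^{\gamma x}/(A+Be^{\gamma x})\in(0,1)$ one computes $f''=\gamma(1-2p)f'$ and $f'''=\gamma^2(1-6p+6p^2)f'$. Hence
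\[
f'(x)\ge e^{-\gamma|x|}f'(0),\qquad|f'''(x)|\le\gamma^2e^{\gamma|x|}f'(0).
\]
Since $\gamma\le d/(2K)$, condition \eqref{H} gives $\E|\xi|^3e^{\gamma|\xi|}+\E|g|^3e^{\gamma|g|}\le Cd^{-3}$ and $\E e^{-\gamma|\zeta|}\ge e^{-\gamma\sqrt{v_d}}\ge e^{-1}$. The variables $\xi$, $g$ and $\zeta$ are independent of $f$, and the first two moments of $\xi$ and $g$ agree. Taylor's formula therefore yields
\[
\bigl|\E[f(\xi)-f(g)]\bigr|\le Cd^{-3}\,\E f'(0)\le Cd^{-3}\,\E f'(\zeta)\le Cd^{-3}\,\E[z_{ij}\varphi'(z)].
\]
Each $n$ lies in at most $d$ intervals of length $d$, so $\sum_{j-i=d}z_{ij}\le dz$. As $\sum_dd^{-2}<\infty$, the sum in \eqref{Hprime} is at most $C_0\E[z\varphi'(z)]$ in absolute value. Thus $H$ is non-decreasing for $b=C_0$ and non-increasing for $b=-C_0$. Comparing $H(0)$ with $H(1)$ and rescaling $t$ gives both inequalities. The last assertion follows from $\varphi(e^{C_0}z)\le e^{C_0}\varphi(z)$.
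\end{proof}

\begin{lemma}[Maxima of interval fields]\label{field}
Let $V$ be an interval field.

(a) The sequence $(V_m^*)_m$ is tight.

(b) For large $m$ we have $P(V_m^*>y)\le Cye^{-y}$ for all $y\ge2$, and $P(V_m^*>y)\ge cye^{-y}$ for $2\le y\le\sqrt m/2$.

(c) Let $y_m\ge2$. If $\sum_my_me^{-y_m}<\infty$, then $V_m^*-y_m\to-\infty$ almost surely. Otherwise $\limsup_m(V_m^*-y_m)=\infty$ almost surely.
\end{lemma}

\begin{proof}
{\it Step 1: (a) and (b) hold for $U$.} Let $\tau_n$, $n\in I_m$, be independent standard exponential variables, independent of $G$. Since $\varphi(z)\le1-e^{-z}$,
\[
\E\varphi\bigl(e^{-\gamma y}Z_\gamma(G)\bigr)\le P\bigl(\tau_n\le e^{\gamma(G_n-a_m-y)}\text{ for some }n\in I_m\bigr).
\]
Put $J_0=I_m$ and $J_u=\{n:\tau_n\le e^{-\gamma(u-1)}\}$ for $u\ge1$. For an index $n$ as in the event above, let $u\ge0$ be the least integer with $\tau_n>e^{-\gamma u}$. Then $n\in J_u$ and $G_n>a_m+y-u$. We apply \eqref{Gup} conditionally on the $\tau_n$, use $\E(|J_u|/N)^{1/2}\le e^{-\gamma(u-1)/2}$ and sum over $u$. With Lemma \ref{comp} this gives, for $\gamma\in\{4,8\}$ and $y\ge2$,
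\begin{equation}\label{Uup}
\tfrac12P(U_m^*>y)\le\E\varphi\bigl(e^{-\gamma y}Z_\gamma(U)\bigr)\le Cye^{-y}.
\end{equation}

For the lower bounds we use $Z_8(U)\le e^{4U_m^*}Z_4(U)$. For all real $y$ and $L$ it implies
\begin{equation}\label{two}
P(U_m^*>y-L)\ge\E\varphi\bigl(e^{-8y}Z_8(U)\bigr)-\E\varphi\bigl(e^{-4(y+L)}Z_4(U)\bigr).
\end{equation}
By Lemma \ref{comp} the first term on the right is at least $\E\varphi(e^{8(G_m^*-y)-C_0})$. For $2\le y\le\sqrt m$ this is at least $cye^{-y}$, by \eqref{Glow}. By \eqref{Uup} the second term is at most $C(y+L)e^{-y-L}$, which is less than $\frac c2ye^{-y}$ if $L$ is a large constant. After a shift of $y$ this proves the lower bound in (b). Next take $y=-L/2$ in \eqref{two} and let $L\to\infty$. Uniformly in $m$, the first term tends to one by the tightness of $(G_m^*)$, and the second tends to zero. Together with \eqref{Uup} this proves (a).

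{\it Step 2: (a) and (b) hold for $V$.} Let $\mathcal F_m$ be generated by the $\xi_{ij}$ with $d_0<j-i\le2^m$. The field $R_n=V_n-U_n$, $n\in I_m$, is independent of $\mathcal F_m$, and
\[
\E R_n^2\le\sum_{d\le d_0}dv_d+2N\sum_{d>N}v_d\le C.
\]
Chebyshev's inequality at the first maximiser of $U$ in $I_m$ gives
\begin{equation}\label{cheb}
P(V_m^*<U_m^*-L\mid\mathcal F_m)\le C/L^2.
\end{equation}
So the lower bounds of Step 1 pass to $V$.

The lengths $d\le d_0$ contribute at most $Kd_0^2$ to $R_n$. The lengths $d>N$ contribute $R_n'-R_n''$, where
\[
R_n'=\sum_{i\le n}\ \sum_{j>i+N}\xi_{ij},\qquad R_n''=\sum_{j\le n}\ \sum_{i<j-N}\xi_{ij}.
\]
Each of these two processes has independent centred increments in $n$. For $d>d_0$ we have $\E e^{\pm4\xi_{ij}}\le1+C/d^2$, so $\E e^{4R'_{2N}}$ and $\E e^{-4R''_{2N}}$ are bounded. By Doob's inequality, $R^*=\max(0,\max_{I_m}R_n)$ satisfies $P(R^*>x)\le Ce^{-2x}$. By \eqref{Uup} we have $P(U_m^*>y-x)\le Cye^{-y+x}$ for $y\ge2$ and $x\ge0$, the case $y-x<2$ being trivial. Hence
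\[
P(V_m^*>y)\le Cye^{-y}\,\E e^{R^*}\le Cye^{-y}.
\]

{\it Step 3: proof of (c).} If the series converges, then $y_m\to\infty$ and $\sum_mP(V_m^*>y_m-L)<\infty$ for every $L$. The Borel--Cantelli lemma gives the claim.

Suppose that it diverges, and fix $L>0$. The terms with $y_m>\sqrt m/4$ have a finite sum, so Step 1 gives $\sum_mP(U_m^*>y_m+2L)=\infty$. The variable $U_m^*$ involves only $\xi_{ij}$ with $2^m<j\le3\cdot2^m$. Hence the $U_m^*$ with even $m$ are independent, and so are those with odd $m$. By the second Borel--Cantelli lemma,
\[
\nu=\min\{m\ge m_0:U_m^*>y_m+2L\}
\]
is almost surely finite for every large $m_0$. Since $\{\nu=m\}\in\mathcal F_m$, inequality \eqref{cheb} gives $P(V_\nu^*>y_\nu+L)\ge1-C/L^2$. As $m_0$ is arbitrary, $\limsup_m(V_m^*-y_m)\ge L$ with probability at least $1-C/L^2$. Now let $L\to\infty$.
\end{proof}

We return to the GUE and consider, for $n\ge2$,
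\begin{equation}\label{T}
T_n=\frac{(\det X_n)^2}{n!\,w_n},\qquad w_n=\Bigl(\frac n{\log n}\Bigr)^{3/2},\qquad T_m^*=\max_{n\in I_m}T_n.
\end{equation}

\begin{theorem}\label{main}
For the corners of an infinite GUE matrix the following holds.

(1) Running maximum: \quad The expansion \eqref{max} is valid.

(2) Tail bounds: \quad There are constants $c,C>0$ such that for large $m$ and $8\le x\le e^{c\sqrt m}$,
\[
c\,\frac{\log x}x\le P(T_m^*>x)\le C\,\frac{\log x}x.
\]

(3) Integral test: \quad For every non-decreasing $h:\N\to[8,\infty)$, almost surely,
\[
\limsup_{n\to\infty}\frac{T_n}{h(n)}=
\begin{cases}0&\text{if }\ \sum_n\dfrac{\log h(n)}{n\,h(n)}<\infty,\\[2ex]
\infty&\text{otherwise.}\end{cases}
\]
\end{theorem}

Taking $h(n)=\log n\,(\log\log n)^{2a}$ for large $n$ gives \eqref{env}.

\begin{proof}
By Theorem \ref{law} we may assume that there is an interval field $V$ with
\begin{equation}\label{TV}
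|\log T_n-(V_n-a_m)|\le C\qquad\text{for all $m$ and }n\in I_m.
\end{equation}
Lemma \ref{field} now shows that $\log T_m^*=O_P(1)$, and it gives (2) with the upper bound valid for all $x\ge8$.

For (1) let $n\in I_m$. We have $\max_{2\le k\le n}w_kT_k\ge c\,w_nT_{m-1}^*$, which gives the lower bound. For the upper bound fix a large $m_0$. The indices $k\le2^{m_0}$ are negligible because $w_n\to\infty$. For the others we use $w_k\le C(k/n)^{1/2}w_n$ and the union bound
\begin{equation}\label{union}
P\bigl(T_l^*>2^{(m-l)/2}x\text{ for some }m_0\le l\le m\bigr)\le C\,\frac{\log x}x,\qquad x\ge8.
\end{equation}
Outside this event, $w_kT_k\le Cx\,w_n$ for all $2^{m_0}<k\le n$.

By Cauchy condensation, the series in (3) converges if and only if $\sum_m\log h(2^m)/h(2^m)$ does. Apply Lemma \ref{field}(c) with $y_m=\log h(2^m)$ in the convergent case and with $y_m=\log h(2^{m+1})$ in the divergent case.
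\end{proof}

We turn to Wigner matrices. Let $M=(M_{ab})$ be an infinite Hermitian matrix whose entries with $a\le b$ are independent. We say that $M$ satisfies Condition (W) if
\begin{itemize}
\item $\sup_{a,b}\E|M_{ab}|^p<\infty$ for every $p$;
\item $\E M_{aa}=0$ and $\E M_{aa}^2=1$ for all $a$;
\item for $a<b$, the mixed moments of $\operatorname{Re}M_{ab}$ and $\operatorname{Im}M_{ab}$ of total order at most four are those of the GUE.
\end{itemize}
The entries may be discrete and need not be identically distributed. Define $T_n(M)$ and $T_m^*(M)$ as in \eqref{T}.

\begin{lemma}[Four moment comparison for all corners]\label{four}
Let $M$ and $M'$ satisfy Condition (W) and put $\eps=1/60$. There is a constant $C$ such that for all $m_0\ge1$ and all thresholds $x_m\in[1/m,\infty]$,
\[
P\bigl(\exists m\ge m_0:T_m^*(M)>12x_m\bigr)\le P\bigl(\exists m\ge m_0:T_m^*(M')>x_m\bigr)+C2^{-\eps m_0}.
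\]
\end{lemma}

\begin{proof}
We may assume that $m_0$ is large.

{\it Step 1: regularisation.} Put $\eta_k=k^{-1/2-\eps}$ and
\[
\widetilde T_k=\frac{|\det(M_k-i\eta_k)|^2}{k!\,w_k}\ge T_k.
\]
For real $\eta$, the polynomial $|\det(M_k-i\eta)|^2$ has total degree at most four in the real and imaginary part of each off-diagonal entry, and degree at most two in each diagonal entry. Its expectation is therefore the same as for the GUE. There it is given by the classical formula $k!\sum_{j\le k}|He_j(i\eta)|^2/j!$, with the monic Hermite polynomials $He_j$ (see \cite{BH} and use the Christoffel--Darboux identity).

For $\eta\ge0$ let $p_j(\eta)=|He_j(i\eta)|=\sum_r\binom jr\eta^r\mu_{j-r}$. For even $j$ we have $\binom j{2r}\mu_{j-2r}\le\mu_jj^r/(2r)!$, so $p_j(\eta)\le p_j(0)\cosh(\sqrt j\,\eta)$. For odd $j$ we have $p_j(0)=0$ and $p_j'=jp_{j-1}$, so $p_j(\eta)\le j\eta\,p_{j-1}(\eta)$. It follows that
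\[
\E\widetilde T_k\le(1+k\eta_k^2)\cosh^2(\sqrt k\,\eta_k)\,\E T_k\le(1+Ck^{-2\eps})\,\E T_k.
\]
Moreover $w_k\E T_k=\sum_{2l\le k}\binom{2l}l4^{-l}\le C\sqrt k$. Markov's inequality gives
\begin{equation}\label{reg}
P\Bigl(\sum_{k\in I_m}(\widetilde T_k-T_k)>\frac1m\Bigr)\le Cm^{5/2}2^{-2\eps m},
\end{equation}
and the same holds for $M'$.

{\it Step 2: resolvent bounds.} Write $\|\cdot\|_{\max}$ for the largest modulus of an entry. We use the local semicircle law \cite[Theorem 2.6]{BK}. For a Hermitian matrix with independent centred entries of variance one and bounded moments, it gives
\[
P\bigl(\|(k^{-1/2}M_k-ik^{-1+\eps})^{-1}\|_{\max}>2\bigr)\le Ck^{-4},
\]
where $C$ depends only on the moment bounds. The matrix $\mathcal G=(M_k-i\eta)^{-1}$ satisfies $\mathcal G\mathcal G^*=\mathcal G^*\mathcal G=\operatorname{Im}\mathcal G/\eta$, whence $\|\partial_\eta\mathcal G\|_{\max}\le\|\mathcal G\|_{\max}/\eta$. So $\eta\|\mathcal G\|_{\max}$ is non-decreasing in $\eta$. For any $q\ge1$ we conclude that, with probability at least $1-Cq^{-3}$,
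\begin{equation}\label{loc}
\|(M_k-i\eta_k)^{-1}\|_{\max}\le2k^{-1/2+2\eps}\qquad\text{for all }k\ge q.
\end{equation}
This holds uniformly over all matrices that take some entries from $M$ and the others from an independent copy of $M'$.

{\it Step 3: exchange of entries.} Define
\[
S_m=\frac1m\log\sum_{k\in I_m}\widetilde T_k^{\,m},\qquad\text{so that}\qquad 0\le S_m-\log\max_{k\in I_m}\widetilde T_k\le\log2.
\]
Let $\omega:\R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $m_1\ge m_0$ put
\[
F=\prod_{m=m_0}^{m_1}\omega\bigl(S_m-\log(4x_m)\bigr),
\]
omitting the factors with $x_m=\infty$. We claim that, uniformly in $m_1$ and the thresholds,
\begin{equation}\label{swap}
|\E F(M)-\E F(M')|\le C2^{-m_0/4}.
\end{equation}

We replace the entries with $a\le b\le2^{m_1+1}$ one at a time. Fix such a pair and put $q=\max(b,2^{m_0})$. Regard $F$ as a function $F(x)$ of the entry in position $(a,b)$. Among the corners that occur in $F$, only those with $k\ge q$ depend on $x$. Let $\Omega$ be the event that \eqref{loc} holds, with the prefactor $4$ in place of $2$, for all $|x|\le q^\eps$. This event depends only on the other entries. By the resolvent identity, it occurs as soon as \eqref{loc} holds at $x=M_{ab}$ and $|M_{ab}|\le q^\eps$. Hence $P(\Omega^c)\le Cq^{-3}$.

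Work on $\Omega$ with $|x|\le q^\eps$, and let $\partial^r$ be a derivative of order $1\le r\le5$ in the real coordinates of $x$. Then $\partial^r\log\widetilde T_k$ is the real part of a bounded linear combination of products of $r$ resolvent entries, so it is $O(k^{-r(1/2-2\eps)})$. The partial derivatives of order $r$ of the function $u\mapsto\frac1m\log\sum_ke^{mu_k}$ have absolute sum at most $Cm^{r-1}$. The chain rule thus gives
\[
|\partial^rS_m|\le Cm^{r-1}2^{-mr(1/2-2\eps)}\le C2^{-mr(1/2-3\eps)},
\]
and $\partial^rS_m=0$ if $2^{m+1}<q$. All factors of $F$ lie in $[0,1]$, so by Leibniz' rule
\[
|\partial^rF|\le C\Bigl(\sum_{m:\,2^{m+1}\ge q}2^{-m(1/2-3\eps)}\Bigr)^r\le Cq^{-r(1/2-3\eps)}.
\]

Let $a<b$. On $\Omega$, the function $F$ differs from its Taylor polynomial of degree four at $0$ by at most $Cq^{-9/4}|x|^5$ if $|x|\le q^\eps$, and by at most $C|x|^4$ otherwise. Given the other entries, this polynomial has the same expectation at $x=M_{ab}$ and at $x=M'_{ab}$. By the moment bounds, the values $|x|>q^\eps$ contribute $O(q^{-3})$. So the exchange alters $\E F$ by $O(q^{-9/4})$. For $a=b$ we expand to degree two and get $O(q^{-5/4})$. The total change is at most $C\sum_{b\ge1}\max(b,2^{m_0})^{-5/4}$, which proves \eqref{swap}.

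{\it Step 4: conclusion.} If $T_m^*>12x_m$ for some $m_0\le m\le m_1$, then $F=0$. If $F<1$, then $\max_{I_m}\widetilde T_k>2x_m$ for some such $m$. In that case either $T_m^*>x_m$ or the event in \eqref{reg} occurs. We use the first fact for $M$ and the second for $M'$, apply \eqref{reg} and \eqref{swap}, and let $m_1\to\infty$.
\end{proof}

\begin{theorem}[Universality under four matching moments]\label{wigner}
Let $M$ satisfy Condition (W). Then the three statements of Theorem \ref{main}, and in particular \eqref{env}, hold with $M_n$ in place of $X_n$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{four} to the pairs $(M,X)$ and $(X,M)$. With a single finite threshold it gives $\log T_m^*(M)=O_P(1)$. It also gives (2), since the error $C2^{-\eps m}$ is $o(1/x)$ in the stated range of $x$. Next, the lemma transfers \eqref{union} to $M$ with an additional error $C2^{-\eps m_0}$. As $m_0$ may be taken arbitrarily large, (1) follows as before.

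Suppose that the series in (3) converges, and let $x_m=\delta h(2^m)$ with $\delta>0$. By Lemma \ref{field}(c) and \eqref{TV}, the probability that $T_m^*(X)>x_m$ for some $m\ge m_0$ tends to zero as $m_0\to\infty$. Hence almost surely $T_m^*(M)\le12\delta h(2^m)$ for all large $m$, and we let $\delta\to0$.

If the series diverges, let $x_m=Lh(2^{m+1})$ with $L\ge1$. Almost surely $T_m^*(X)>12x_m$ infinitely often. So $T_m^*(M)>x_m$ for some $m\ge m_0$ with probability at least $1-C2^{-\eps m_0}$. These events decrease in $m_0$, and therefore their intersection has probability one. Now let $L\to\infty$.
\end{proof}

\section{Real and complex Ginibre matrices}

Let $A$ be an infinite matrix of independent standard real ($\beta=1$) or complex ($\beta=2$) Gaussian entries, with $\E|A_{ab}|^2=1$. Here intervals of every length contribute, and the independent variables can be read off from the matrix itself. The factorisation below is a probabilistic form of the classical product formula of Gindikin and Karpelevich, see \cite[Chapter IV]{Hel}. We include a direct proof.

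\begin{lemma}[Law of the sequence of determinants, Ginibre]\label{gin}
There are independent variables $B_{ij}$, $1\le i<j$, having beta distributions with parameters $(\beta(j-i)/2,\beta/2)$, such that almost surely, for all $n$,
\[
\log|\det A_n|^2-\E\log|\det A_n|^2=\sum_{i\le n<j}(\log B_{ij}-\E\log B_{ij}).
\]
\end{lemma}

\begin{proof}
For $k\le j$ let $\Delta_{k,j}$ be the Gram determinant of the first $k$ columns of $A_j$. Define the $B_{ij}$ by $\prod_{i\le k}B_{ij}=\Delta_{k,j-1}/\Delta_{k,j}$ for $k<j$. Let $A_j=Q^{(j)}R^{(j)}$ be the Gram--Schmidt decomposition. The factor $Q^{(j)}$ is Haar distributed and independent of the upper triangular factor $R^{(j)}$. If $u$ is the last row of $Q^{(j)}$, then
\[
\Delta_{k,j-1}/\Delta_{k,j}=1-|u_1|^2-\dots-|u_k|^2.
\]
The vector $(|u_i|^2)_{i\le j}$ is Dirichlet distributed with all parameters equal to $\beta/2$. So for fixed $j$ the $B_{ij}$ are independent and have the stated laws.

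They are also functions of $R^{(j-1)}$ and the $j$th row of $A$. The $B_{il}$ with $l<j$ are functions of $Q^{(j-1)}$, because the ratios defining them do not change when $A_{j-1}$ is multiplied on the right by an invertible upper triangular matrix. By induction on $j$, all the $B_{ij}$ are independent.

For $p>n$ we have $|\det A_n|^2=\Delta_{n,p}\prod_{i\le n<j\le p}B_{ij}$. By Bartlett's decomposition, $\Delta_{n,p}$ is a product of $n$ independent gamma variables with shapes $\beta(p-i+1)/2$, $i\le n$, and scale $2/\beta$. The variance of its logarithm tends to zero as $p\to\infty$, and the claim follows.
\end{proof}

In place of \eqref{T} we now consider
\[
T_n=\frac1{w_n}\Bigl(\frac{|\det A_n|^2}{n!}\Bigr)^{\sqrt\beta},\qquad
w_n=\frac{n^{2-1/\sqrt\beta}}{(\log n)^{3/2}},\qquad T_m^*=\max_{n\in I_m}T_n.
\]

\begin{theorem}\label{main2}
For $\beta=1,2$ we have
\[
\max_{k\le n}\,\log\frac{|\det A_k|}{\sqrt{k!}}
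=\Bigl(\frac1{\sqrt\beta}-\frac1{2\beta}\Bigr)\log n-\frac3{4\sqrt\beta}\log\log n+O_P(1).
\]
The tail bounds (2) and the integral test (3) of Theorem \ref{main} hold for the variables $T_n$ just defined.
\end{theorem}

\begin{proof}
We check \eqref{H} for $\xi_{ij}=\sqrt\beta\,(\log B_{ij}-\E\log B_{ij})$. With $d=j-i$,
\[
\E B_{ij}^{-d/4}=\frac{\Gamma(\beta d/2-d/4)\,\Gamma(\beta(d+1)/2)}{\Gamma(\beta d/2)\,\Gamma(\beta(d+1)/2-d/4)}.
\]
This is bounded in $d$, because $\Gamma(x+\beta/2)/\Gamma(x)$ is comparable to $x^{\beta/2}$ for $x\ge1/4$. Together with $B_{ij}\le1$ and Jensen's inequality, this gives the first two conditions for large $K$. The third follows from
\[
v_d=\beta\bigl(\psi'(\beta d/2)-\psi'(\beta(d+1)/2)\bigr)=2d^{-2}+O(d^{-3}).
\]
Finally,
\[
\E\log|\det A_n|^2=\sum_{i=1}^n\bigl(\psi(\beta i/2)+\log(2/\beta)\bigr)=\log n!-\frac1\beta\log n+O(1).
\]
So Lemma \ref{gin} gives \eqref{TV}. The bound $w_k\le C(k/n)^{1/2}w_n$ for $2\le k\le n$ still holds, and the proof of Theorem \ref{main} applies without change.
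\end{proof}

\begin{remark}
For real Ginibre matrices, \eqref{env} holds with $n^{1/2}$ in place of $n^{3/4}$. Thus $|\det A_n|/\sqrt{n!}$ tends to zero in probability, while almost surely it exceeds $n^{1/2}(\log n)^{-1/4}\log\log n$ for infinitely many $n$.
\end{remark}

\end{document}
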